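# Sharp Rigidity Bounds for Binary Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether every binary embedding of the sphere comes from hyperplanes. Let $f:\mathcal S^{n-1}\to\{-1,+1\}^m$ be an arbitrary map that preserves normalized distances up to an additive error $\delta$. We show that there is a matrix $A$ for which $f(x)$ and $\operatorname{sgn}(Ax)$ differ, at every point $x$, in at most a fraction
$$C\min\{n^{1/4}\delta^{1/2},\ (\delta\log^2 n)^{1/3}\}$$
of the bits. Whenever this bound is nontrivial, it is optimal up to a constant for $n\ge\delta^{-1}$, and up to a logarithmic factor for $3\le n\le \delta^{-1}$. In particular, hyperplanes account for all accurate binary embeddings precisely when $\log n\ll\delta^{-1/2}$. At a typical point the optimal rate is $\delta^{1/2}$ in every dimension $n\ge3$.

## 1 Introduction

Similarity search and one-bit compressed sensing both rely on replacing a high-dimensional vector with a string of bits from which angles can still be read. A binary embedding of a subset of the unit sphere is a map $f$ into $\{-1,+1\}^m$ that satisfies
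$$|d_H(f(x),f(y))-\operatorname{ang}(x,y)|\le\delta \tag{1.1}$$
for all $x,y$ in the set. Here $d_H$ is the fraction of entries in which two strings differ, and $\operatorname{ang}$ is the angle divided by $\pi$. The standard example is the *hyperplane map* $x\mapsto\operatorname{sgn}(Ax)$ with a Gaussian matrix $A$. It works because a uniformly random hyperplane separates $x$ from $y$ with probability $\operatorname{ang}(x,y)$ [4].

The number of Gaussian hyperplanes needed for (1.1) and its variants has been studied extensively [2, 6, 7, 11, 16, 18]. In particular, Oymak and Recht [16] show that $O(\delta^{-2}n)$ suffice for an $n$-dimensional subspace. Their definition of a binary embedding allows any function $f$. However, all of their constructions, including those that begin with a sketch, are hyperplane maps. This suggests the following questions.

- Is every binary embedding of a subspace close to a hyperplane map with the same number of bits?
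- If so, how does the distance depend on the distortion and on the dimension?

We have not found these questions in the literature. This work answers both.

**Rigidity at typical points:** A map obeying (1.1) is nearly additive along geodesics, so a typical bit rarely changes sign twice along one. Cheeger, Kleiner and Naor [5] used the principle that such almost monotone sets are close to halfspaces in their work on the Heisenberg group. Dimension-free statements of a similar kind come from the robust forms of Borell's inequality [3] due to Mossel and Neeman [15], Eldan [8] and Heilman [10]. They lead quickly to an approximation of $f$ on average over the sphere. An average bound says nothing about a prescribed point, since in high dimension even a cap of constant radius has exponentially small measure. The purpose of (1.1) is to control every point, and our main results are uniform in the same sense.

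**Rigidity at every point:** The closest uniform results concern Euclidean targets. Kalton [13] showed that an $\varepsilon$-quasi-isometry from the unit ball of $\mathbb R^n$ into $\mathbb R^n$ is within $C\varepsilon(1+\log n)$ of an isometry. An example of Matoušková [14] shows that the logarithm is needed, and a spherical version of the logarithmic bound appears in [1]. We borrow two ideas from this theory. One is the dyadic splitting of Enflo, Lindenstrauss and Pisier [9]. The other is the logarithmic spiral of John [12], applied coordinatewise as in [14].

The Hamming cube behaves differently from a Euclidean target. The bits carry no magnitudes that could be linearized, and the exponent of $\delta$ itself changes, from $1/2$ to $1/3$, as the dimension grows. Informally, a fraction $t$ of the rows of a Gaussian matrix have margin below $t$ at a given point. Perturbing only those margins by $t$ changes about $tm$ bits, at a mean square cost of only $t^3$. We show that in high dimension this can be done at so many points at once that no matrix can imitate it.

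## 2 Main results on rigidity

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\sigma$ is the uniform probability measure on $\mathcal S^{n-1}$. We set $\operatorname{sgn}(0)=1$ and $s_-=\max\{-s,0\}$. For a positive semidefinite $S$ we write $\|a\|_S^2=a^TSa$. The symbols $\mathbb E_i,\mathbb P_i$ refer to a uniformly random index $i\le m$. The letters $c,C$ stand for positive absolute constants whose values may change. All results apply to any $n$-dimensional subspace after a choice of orthonormal basis.

**Definition 2.1 ($\delta$-binary embedding [16]).** A map $f=(f_1,\dots,f_m):\mathcal S^{n-1}\to\{-1,+1\}^m$ is a $\delta$-binary embedding if (1.1) holds for all $x,y\in\mathcal S^{n-1}$.

**Definition 2.2 (Distance to hyperplanes).** Let
$$\operatorname{dist}(f)=\inf_{A\in\mathbb R^{m\times n}}\ \sup_{x\in\mathcal S^{n-1}}d_H(f(x),\operatorname{sgn}(Ax)).$$
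Let $R(n,\delta)$ be the supremum of $\operatorname{dist}(f)$ over all $m$ and all $\delta$-binary embeddings $f$ of $\mathcal S^{n-1}$.

Our first result gives three upper bounds. Each is valid for all values of the parameters.

**Theorem 2.3.** *Let $n\ge2$ and $0<\delta<1$, and let $f$ be a $\delta$-binary embedding of $\mathcal S^{n-1}$.*

- ***High-dimensional bound:*** $\operatorname{dist}(f)\le C(\delta\log^2n)^{1/3}$.
- ***Low-dimensional bound:*** $\operatorname{dist}(f)\le Cn^{1/4}\sqrt\delta$.
- ***Typical points:*** *If $f$ is measurable, some $A$ satisfies $\int d_H(f(x),\operatorname{sgn}(Ax))\,d\sigma(x)\le C\sqrt\delta$.*

Our second result gives the corresponding lower bounds.

**Theorem 2.4.** *There is an absolute constant $\delta_0>0$ such that the following hold for $n\ge3$ and $0<\delta<\delta_0$.*

- ***When $n\ge\delta^{-1}$:*** $R(n,\delta)\ge c\min\{1,(\delta\log^2n)^{1/3}\}$.
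- ***When $n\le\delta^{-1}$:*** $R(n,\delta)\ge c\min\{\delta^{1/3},(n/\log\delta^{-1})^{1/4}\sqrt\delta\}$.
- ***Typical points:*** *Some measurable $\delta$-binary embedding satisfies $\int d_H(f(x),\operatorname{sgn}(Ax))\,d\sigma(x)\ge c\sqrt\delta$ for every $A$.*

**Implications for the dimension:** Together, the theorems determine $R(n,\delta)$ for $\delta<\delta_0$ as follows.

| Dimension | Order of $R(n,\delta)$ | Sharp up to |
|---|---|---|
| $3\le n=O(1)$ | $\delta^{1/2}$ | constants |
| $3\le n\le\delta^{-2/3}$ | $n^{1/4}\delta^{1/2}$ | $\log^{1/4}\delta^{-1}$ |
| $\delta^{-2/3}\le n\le\delta^{-1}$ | $\delta^{1/3}$ | $\log^{2/3}\delta^{-1}$ |
| $\delta^{-1}\le n\le\exp(\delta^{-1/2})$ | $(\delta\log^2n)^{1/3}$ | constants |
| $n\ge\exp(\delta^{-1/2})$ | $1$ | constants |

Thus, as $\delta\to0$, we have $R(n,\delta)\to0$ if and only if $\delta\log^2n\to0$. Beyond this threshold there are arbitrarily accurate embeddings that differ from each hyperplane map, at some point, in a constant fraction of the bits. We leave open the logarithmic gaps in the second and third rows.

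Section 3 proves Theorem 2.3 and Section 4 proves Theorem 2.4. Three auxiliary lemmas are proved in Appendix A.

## 3 Main proofs

We may assume that $\delta$ is smaller than a fixed constant. We first regularize $f$. Choose a finite set $T$, disjoint from $-T$, such that $T\cup-T$ is a $\delta$-net for $\operatorname{ang}$ with at most $(C/\delta)^n$ points. Given $x\neq0$, let $z$ be the first element of $T$ that maximizes $|\langle x,z\rangle|$, and put $\tilde f(x)=\operatorname{sgn}\langle x,z\rangle\, f(z)$.

Since $d_H(f(-z),-f(z))\le\delta$, the map $\tilde f$ is within $3\delta$ of $f$ on the whole sphere. Hence it is a $7\delta$-binary embedding. After renaming, we may assume that $f$ is defined on $\mathbb R^n\setminus\{0\}$, is Borel, odd and invariant under positive scaling, and takes at most $(C/\delta)^n$ values.

If $x$ and $x\pm z$ are nonzero, then $\operatorname{ang}(x+z,x)+\operatorname{ang}(x,x-z)-\operatorname{ang}(x+z,x-z)=0$. The same combination of Hamming distances is twice the probability on the left below, so
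$$\mathbb P_i\big(f_i(x+z)=f_i(x-z)\ne f_i(x)\big)\le 3\delta/2. \tag{3.1}$$

The main step is to approximate $f$ on average with respect to an arbitrary measure.

**Theorem 3.1.** *For every probability measure $\mu$ on $\mathcal S^{n-1}$ there is a matrix $A$ with nonzero rows such that*
$$\int d_H(f(x),\operatorname{sgn}(Ax))\,d\mu(x)\le C(\delta\log^2n)^{1/3}.$$

### 3.1 Preliminary results for the proof

We fit a hyperplane to each bit under every centered Gaussian measure. We then show that comparable covariances give consistent hyperplanes. Finally, we pass from a full covariance to a single point in $O(\log n)$ steps.

#### 3.1.1 Fitting hyperplanes to Gaussian measures

Let $S\ne0$ be positive semidefinite and let $g\sim\mathcal N(0,I_n)$. The vector $w=\mathbb E[f_i(S^{1/2}g)g]$ lies in the range of $S$. If it vanishes, replace it by the first nonzero column of $S$. Using the pseudoinverse, define
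$$a_i(S)=S^{-1/2}w/\|w\|,\qquad \varepsilon_i(S)=\mathbb P_{X\sim\mathcal N(0,S)}\big(f_i(X)\ne\operatorname{sgn}\langle a_i(S),X\rangle\big).$$
Then $\|a_i(S)\|_S=1$, and $a_i(sS)=s^{-1/2}a_i(S)$ for $s>0$. In rank one, oddness gives
$$\langle a_i(yy^T),y\rangle=f_i(y). \tag{3.2}$$

**Lemma 3.2.** *For every such $S$ we have $\mathbb E_i\,\varepsilon_i(S)^2\le C\delta$.*

**Proof.** Let $\rho$ be the constant of Lemma A.1. Put $X=S^{1/2}g$ and $Y=S^{1/2}g'$, where $g,g'$ are $\rho$-correlated standard Gaussian vectors. The quantity $\mathbb E\operatorname{ang}(X,Y)$ is the probability that an independent Gaussian hyperplane separates $X$ from $Y$. Conditioning on the hyperplane shows that it equals $\pi^{-1}\arccos\rho$. Hence (1.1) gives
$$\mathbb E_i\mathbb E[f_i(X)f_i(Y)]\ge\tfrac2\pi\arcsin\rho-2\delta.$$
Apply Lemma A.1 to each function $g\mapsto f_i(S^{1/2}g)$ and average over $i$. ∎

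**Lemma 3.3.** *Suppose $0\ne S'\preceq\kappa S$, and put $\lambda_i=\|a_i(S)\|_{S'}$. Then*
$$\mathbb E_i\|a_i(S)-\lambda_ia_i(S')\|_{S'}^2\le C\kappa\delta.$$

**Proof.** By rescaling $S'$ we may assume $\kappa=1/2$. Fix $i$, and abbreviate the quantities belonging to $S$ and $S'$ by $a,\varepsilon$ and $a',\varepsilon'$. If $\lambda=\lambda_i$ is zero, the index contributes nothing. Otherwise let $\alpha\in[0,\pi]$ be the angle between the unit vectors $p=S'^{1/2}a/\lambda$ and $q=S'^{1/2}a'$. Then $\|a-\lambda a'\|_{S'}\le\lambda\alpha$, and we may assume $\alpha>0$.

Let $X=S'^{1/2}g$, and let $Z\sim\mathcal N(0,S-S')$ be independent of $g$. Both $X+Z$ and $X-Z$ have law $\mathcal N(0,S)$. Let $h$ be the projection of $g$ onto a plane containing $p$ and $q$. Consider the independent events
$$W=\{\|h\|\le1,\ \langle q,h\rangle<0,\ \langle p,h\rangle\ge\alpha/20\},\qquad V=\{|\langle a,Z\rangle|<\lambda\alpha/20\}.$$
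The region defining $W$ lies in a sector of angle $\alpha$. It contains the points of that sector with norm in $[1/2,1]$ whose angle from the edge $p^\perp$ lies in $[\alpha/4,\alpha/2]$. So $\mathbb P(W)\ge c\alpha$. The variance of $\langle a,Z\rangle$ is $1-\lambda^2\in[1/2,1]$, so $c\lambda\alpha\le\mathbb P(V)\le\lambda\alpha$.

We also have
$$\mathbb P(W\mid X+Z)\le\alpha,\qquad \mathbb P(W\mid X-Z)\le\alpha. \tag{3.3}$$
Indeed, write $Z=S'^{1/2}g'+Z'$, where $g'$ is standard Gaussian, $Z'\sim\mathcal N(0,S-2S')$, and $g,g',Z'$ are independent. For either sign, $X\pm Z$ is a function of $(g\pm g',Z')$. Given this pair, $h$ is Gaussian with covariance $I_2/2$, so its density is at most $1/\pi$. The region defining $W$ has area at most $\alpha/2$, which proves (3.3).

On $W\cap V$ we have $\langle a,X\pm Z\rangle>0$ and $\langle a',X\rangle<0$. Therefore one of the following occurs.

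- $f_i$ disagrees with $\operatorname{sgn}\langle a,\cdot\rangle$ at $X+Z$ or at $X-Z$. By (3.3), this happens together with $W$ with probability at most $2\alpha\varepsilon$.
- $f_i$ disagrees with $\operatorname{sgn}\langle a',\cdot\rangle$ at $X$. By independence, this happens together with $V$ with probability at most $\lambda\alpha\varepsilon'$.
- $f_i(X+Z)=f_i(X-Z)\ne f_i(X)$. Denote the probability of this event by $\nu_i$.

Thus $c\lambda\alpha^2\le2\alpha\varepsilon+\lambda\alpha\varepsilon'+\nu_i$. Multiplying by $\lambda\le1$ gives $c(\lambda\alpha)^2\le\lambda\alpha(2\varepsilon+\varepsilon')+\nu_i$, and hence
$$(\lambda\alpha)^2\le C(\varepsilon^2+\varepsilon'^2+\nu_i).$$
Average over $i$, using Lemma 3.2 and (3.1). ∎

#### 3.1.2 Descending to a single point

**Lemma 3.4.** *Let $\Sigma$ be positive definite. Let $y$ be an almost surely nonzero random vector with $\mathbb E\,yy^T\preceq\Sigma$ and $\mathbb E(y^T\Sigma^{-1}y)^2\le6n^2$. Then*
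$$\mathbb E_i\mathbb E_y\min\big\{1,\big(f_i(y)\langle a_i(\Sigma),y\rangle\big)_-^2\big\}\le C\delta\log^2n.$$

**Proof.** Let $y_1,y_2,\dots$ be independent copies of $y$ and let $L=\lceil2\log_2n\rceil$. Set
$$S_k=2^{-k}\sum_{j\le2^k}y_jy_j^T\quad(0\le k\le L),\qquad S_{L+1}=\Sigma.$$
Suppressing the index $i$, define
$$b_k=a_i(S_k),\qquad\lambda_k=\|b_{k+1}\|_{S_k},\qquad e_k=|\langle b_{k+1}-\lambda_kb_k,y_1\rangle|.$$

*The error in one step.* The vector $b_{k+1}-\lambda_kb_k$ is a symmetric function of $y_1,\dots,y_{2^k}$. Hence $\mathbb Ee_k^2=\mathbb E\|b_{k+1}-\lambda_kb_k\|_{S_k}^2$. For $k<L$ we have $S_k\preceq2S_{k+1}$. For $k=L$ we have $S_L\preceq\kappa\Sigma$ with $\kappa=\|\Sigma^{-1/2}S_L\Sigma^{-1/2}\|$. Bounding the deviation of this matrix from its mean in Frobenius norm gives $\mathbb E\kappa\le1+(6n^2/2^L)^{1/2}\le4$. So Lemma 3.3 yields
$$\mathbb E_i\mathbb E\,e_k^2\le C\delta\qquad(0\le k\le L). \tag{3.4}$$

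*The normalizing factors.* Put $\Lambda_{L+1}=1$, $\Lambda_k=\lambda_k\Lambda_{k+1}$ and $u_k=\Lambda_kf_i(y_1)\langle b_k,y_1\rangle$. Then
$$|u_{k+1}-u_k|=\Lambda_{k+1}e_k,\qquad u_{L+1}=f_i(y_1)\langle a_i(\Sigma),y_1\rangle,\qquad u_0\ge0,$$
where the last relation follows from (3.2).

Let $\mathcal F_k$ be the $\sigma$-field generated by $y_1,S_k,\dots,S_{L+1}$. It determines $b_j,\Lambda_j,u_j$ for all $j\ge k$. For $k<L$, the vectors $y_2,\dots,y_{2^{k+1}}$ are exchangeable given $\mathcal F_{k+1}$, so
$$\mathbb E[S_k\mid\mathcal F_{k+1}]=2^{-k}y_1y_1^T+2^{-k}\frac{2^k-1}{2^{k+1}-1}\big(2^{k+1}S_{k+1}-y_1y_1^T\big)\preceq2^{-k}y_1y_1^T+S_{k+1}.$$
The final bound also holds for $k=L$, because $\mathbb E\,yy^T\preceq\Sigma$. Evaluating these quadratic forms at $\Lambda_{k+1}b_{k+1}$ gives
$$\mathbb E[\Lambda_k^2\mid\mathcal F_{k+1}]\le\Lambda_{k+1}^2+2^{-k}u_{k+1}^2. \tag{3.5}$$

*Stopping.* Fix $i$ and a value of $y_1$ for which $u_{L+1}=-u<0$. Let $B_k\in\mathcal F_k$ be the event that $-2u<u_j<0$ for all $j\ge k$. Then $B_k\subset B_{k+1}$, the event $B_{L+1}$ is certain, and $B_0$ is empty. Multiplying (3.5) by $\mathbf 1_{B_{k+1}}$ and iterating gives
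$$\mathbb E[\Lambda_k^2\mathbf 1_{B_k}\mid y_1]\le1+8u^2\qquad\text{for all }k.$$
The sequence $u_{L+1},u_L,\dots$ must travel a distance at least $u$ to leave $(-2u,0)$. Therefore
$$u\le\sum_{k=0}^L\mathbf 1_{B_{k+1}}\Lambda_{k+1}e_k.$$
Take expectations given $y_1$ and apply Cauchy–Schwarz to obtain
$$\tfrac13\min\{1,u\}\le\frac{u}{\sqrt{1+8u^2}}\le\sum_{k=0}^L\mathbb E[e_k^2\mid y_1]^{1/2}.$$
Thus $\min\{1,(u_{L+1})_-^2\}\le9(L+1)\sum_k\mathbb E[e_k^2\mid y_1]$. Averaging over $i$ and $y_1$ and using (3.4) completes the proof. ∎

#### 3.1.3 Passing from margins to signs

**Lemma 3.5.** *Let $\Sigma$ be positive definite with $\operatorname{tr}\Sigma\le2$, let $X\sim\mathcal N(0,\Sigma)$, and let $A$ have rows $a_i=a_i(\Sigma)$. For every $x\in\mathcal S^{n-1}$ and $r>0$,*
$$\tfrac17d_H(f(x),\operatorname{sgn}(Ax))\le2r+\delta+\mathbb P_{i,X}\big(f_i(x+rX)\langle a_i,x+rX\rangle\le-r\big).$$

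**Proof.** Suppose $f_i(x)\ne\operatorname{sgn}\langle a_i,x\rangle$. Since $\langle a_i,X\rangle$ is standard normal, we have $f_i(x)\langle a_i,x+rX\rangle\le-r$ with probability at least $1/7$. When this happens, either $f_i(x+rX)\ne f_i(x)$ or the event in the statement occurs. By (1.1) and the bound $\operatorname{ang}(x,x+z)\le\|z\|$, we have $\mathbb P_{i,X}(f_i(x+rX)\ne f_i(x))\le r\mathbb E\|X\|+\delta\le2r+\delta$. ∎

### 3.2 Proof of Theorem 3.1

Set $r=(\delta\log^2n)^{1/3}$. We may assume $r\le1$. Let $x\sim\mu$, put $\Sigma=\mathbb E\,xx^T+I_n/n$, and let $X\sim\mathcal N(0,\Sigma)$ be independent of $x$.

The vector $y=(x+rX)/\sqrt2$ satisfies $\mathbb E\,yy^T\preceq\Sigma$. Moreover $y^T\Sigma^{-1}y\le n+X^T\Sigma^{-1}X$, and the right side has second moment $4n^2+2n$. By Lemma 3.4 and Markov's inequality,
$$\mathbb P_{i,y}\big(f_i(y)\langle a_i(\Sigma),y\rangle\le-r/\sqrt2\big)\le Cr^{-2}\delta\log^2n=Cr.$$
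Now integrate Lemma 3.5 with respect to $\mu$. ∎

### 3.3 Proof of Theorem 2.3: first statement

Keep $r=(\delta\log^2n)^{1/3}$, and let $T\subset\mathcal S^{n-1}$ be finite. Matrices produce only finitely many sign patterns on $T$. By Theorem 3.1 and the minimax theorem, there is a finitely supported random matrix $A$ with nonzero rows such that
$$\mathbb E\,d_H(f(x),\operatorname{sgn}(Ax))\le Cr\qquad\text{for all }x\in T.$$
The left side depends only on the marginal laws of the rows. We may therefore take the rows to be independent.

Lemma A.2 gives $m/n\ge c/(\delta\log\delta^{-1})\ge1$. By Sauer's lemma, a fixed $A$ produces at most $(em/n)^n$ vectors $\operatorname{sgn}(Ax)$. Recall that $f$ takes at most $(C/\delta)^n$ values. So, as $x$ varies, the set of bits on which $f(x)$ and $\operatorname{sgn}(Ax)$ disagree takes at most $(Cm/(n\delta))^n$ values. Symmetrization and the subgaussian maximal inequality now give
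$$\mathbb E\max_{x\in T}d_H(f(x),\operatorname{sgn}(Ax))\le Cr+C\sqrt{\frac nm\log\frac{Cm}{n\delta}}\le Cr+C\sqrt\delta\log\delta^{-1}\le C'r.$$
Hence a single matrix has error at most $C'r$ on all of $T$, and $C'$ does not depend on $T$.

Apply this to an increasing sequence of finite sets with dense union $T_\infty$. Normalize the rows of the resulting matrices, and let $A$ be a subsequential limit. The error of $A$ is at most $C'r$ at each $y\in T_\infty$ for which $Ay$ has no zero entry.

Given any $x$, pick $z$ such that $Az$ has no zero entry. For small $s>0$ the points $x\pm sz$ lie on none of the hyperplanes, and each entry of $\operatorname{sgn}(Ax)$ agrees with the corresponding entry at one of these two points. Choose $y^\pm\in T_\infty$ in the same open cells as $x\pm sz$, with $\operatorname{ang}(x,y^\pm)\le\delta$. Then
$$d_H(f(x),\operatorname{sgn}(Ax))\le\sum_\pm d_H(f(x),\operatorname{sgn}(Ay^\pm))\le2(C'r+2\delta).\qquad∎$$

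### 3.4 Proof of Theorem 2.3: remaining statements

Take $\Sigma=I_n/n$, and let $A$ have rows $a_i=a_i(\Sigma)$. The third statement follows from Lemma 3.2 and Cauchy–Schwarz.

For the second, let $w_i=\mathbb E[f_i(g)g]$. Comparing $f_i$ with $\operatorname{sgn}\langle a_i,\cdot\rangle$ gives $\|w_i\|\ge\sqrt{2/\pi}-2\sqrt{\varepsilon_i(\Sigma)}$. By Lemma 3.2, we have $\|w_i\|\ge1/2$ for all but a fraction $C\delta$ of the indices. For those indices $a_i=\sqrt n\,w_i/\|w_i\|$.

For a unit vector $y$, write $g=\gamma y+z$ with $z\perp y$. Oddness of $f_i$ and symmetry of $z$ give
$$\langle w_i,y\rangle=\mathbb E\Big[|\gamma|\,\frac{f_i(|\gamma|y+z)+f_i(|\gamma|y-z)}2\Big].$$
After multiplication by $f_i(y)$, the integrand is negative only on the event in (3.1), with $x=|\gamma|y$. By homogeneity, $\mathbb E_i(f_i(y)\langle w_i,y\rangle)_-\le\frac32\delta\|y\|$ for every $y\ne0$. Markov's inequality gives
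$$\mathbb P_i\big(f_i(y)\langle a_i,y\rangle\le-r\big)\le C\delta+3\sqrt n\,\delta\|y\|/r.$$
For $r\le1$, Lemma 3.5 therefore bounds the error at every point by $C(r+\delta+\sqrt n\,\delta/r)$. Choose $r=n^{1/4}\sqrt\delta$. If this exceeds $1$, there is nothing to prove. ∎

## 4 Binary embeddings that are far from hyperplanes

We construct one random bit, and later take independent copies of it.

**Theorem 4.1.** *There is an absolute constant $C_0$ with the following property. Let $n\ge3$, $0<t\le1$ and $\ell\ge3$. Set*
$$s_0=C_0\sqrt{n^{-1}\log(n/t)},\qquad s_1=e^\ell s_0,$$
*and suppose $s_1\le1$. Then there are unit vectors $v_1,\dots,v_N$ and a random function $G:\mathcal S^{n-1}\to\mathbb R$ such that the following hold.*

- ***Small distortion:*** *For all $x,y\in\mathcal S^{n-1}$,*
$$\big|\mathbb P(\operatorname{sgn}G(x)\ne\operatorname{sgn}G(y))-\operatorname{ang}(x,y)\big|\le Ct^2(t\ell^{-2}+s_1).$$
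- ***Large distance:*** $\mathbb E\min_{a\in\mathbb R^n}N^{-1}\#\{j:\operatorname{sgn}G(v_j)\ne\operatorname{sgn}\langle a,v_j\rangle\}\ge ct$.

### 4.1 The construction

Let $K$ be a large integer constant, fixed below. Take $C_0$, $C_1$ and $v_1,\dots,v_N$ from Lemma A.3. Write
$$x_j=\langle x,v_j\rangle,\qquad M_J=\sum_{j\in J}v_jv_j^T,\qquad\beta=1/(C_1K)\le1/2.$$
Define an even function $\theta$ by $\theta(s)=0$ for $|s|\le s_0$, by $\theta(s)=\pi/2$ for $|s|\ge s_1$, and by $\theta(s)=\frac\pi{2\ell}\log(|s|/s_0)$ in between.

Draw $g\sim\mathcal N(0,I_n)$. Let $J$ be the lexicographically first set of $Kn$ indices such that
$$|\langle g,v_j\rangle|\le t\ \text{ for all }j\in J,\qquad\beta M_J\preceq I_n.$$
If no such set exists, let $J=\emptyset$. By Lemma A.3(d), $J$ is nonempty with probability at least $1/2$. With independent standard Gaussian vectors $g'\in\mathbb R^n$ and $\xi,\zeta\in\mathbb R^N$, set
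$$G(x)=\langle g,x\rangle+t\big\langle g',(I_n-\beta M_J)^{1/2}x\big\rangle+t\sqrt\beta\sum_{j\in J}x_j\big(\xi_j\cos\theta(x_j)+\zeta_j\sin\theta(x_j)\big).$$
If $\theta$ were constant, $G$ would be an isotropic Gaussian linear functional. The spiral acts only along those $v_j$ that lie near the hyperplane $g^\perp$.

### 4.2 Proof of Theorem 4.1

**Small distortion.** Since $G$ is odd, we may assume $0\le\rho:=\langle x,y\rangle<1$. Given $g$, the pair $(G(x),G(y))$ is Gaussian with mean $h=(\langle g,x\rangle,\langle g,y\rangle)$, variances $t^2$ and correlation $\rho-\Delta$, where
$$\Delta=\beta\sum_{j\in J}D_j,\qquad D_j=x_jy_j\big(1-\cos(\theta(x_j)-\theta(y_j))\big).$$
We use two estimates:
$$|D_j|\le\frac{\pi^2}{8\ell^2}(x_j-y_j)^2,\qquad|D_j|\le\pi s_1\|x-y\|. \tag{4.1}$$
The first follows from $1-\cos s\le s^2/2$ and the inequality $\sqrt{ab}\,|\log(a/b)|\le|a-b|$ for $a,b>0$.

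For the second, suppose $|x_j|\le|y_j|$. Then $D_j=0$ unless $0<|x_j|<s_1$. Treating the cases $|y_j|\ge2|x_j|$ and $|y_j|<2|x_j|$ separately gives $|y_j|\,|\theta(x_j)-\theta(y_j)|\le\pi(|y_j|-|x_j|)$. Now use $1-\cos s\le|s|$.

The first estimate in (4.1) and $\beta M_J\preceq I_n$ show that $|\Delta|\le(1-\rho)/2$. Let $p_r$ be the centered bivariate normal density with variances $t^2$ and correlation $r$. Let $q$ be the one with variances $3t^2/2$ and correlation $\rho$. For $r$ between $\rho$ and $\rho-\Delta$, both eigenvalue ratios $(1\pm r)/(1\pm\rho)$ lie in $[1/2,3/2]$. Hence $p_r\le3q$.

Plackett's identity [17] states that, for fixed means and variances, the derivative of a bivariate normal quadrant probability with respect to the covariance is the density at the corner. Thus the conditional probability that the two signs differ has derivative $-2t^2p_r(h)$ in $r$. If $\Delta$ is replaced by $0$, the pair has the law of $(\langle g+tg',x\rangle,\langle g+tg',y\rangle)$, whose signs differ with probability $\operatorname{ang}(x,y)$. Therefore
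$$\big|\mathbb P(\operatorname{sgn}G(x)\ne\operatorname{sgn}G(y))-\operatorname{ang}(x,y)\big|\le6t^2\,\mathbb E\big[\mathbb E(|\Delta|\mid h)\,q(h)\big]. \tag{4.2}$$

If $v_j$ is at distance more than $1/\sqrt2$ from $\operatorname{span}\{x,y\}$, then $\langle g,v_j\rangle$ has variance at least $1/2$ given $h$. So $\mathbb P(j\in J\mid h)\le2t$. By Lemma A.3(c), there are at most $4C_1$ other indices.

Also, $D_j$ vanishes unless $|x_j|>s_0$ or $|y_j|>s_0$. So Lemma A.3(b) and (4.1) give $\sum_{j\le N}|D_j|\le C\ell^{-2}\|x-y\|^2$. Using the second estimate in (4.1) for the exceptional indices, we obtain
$$\mathbb E(|\Delta|\mid h)\le C(t\ell^{-2}+s_1)\|x-y\|.$$
Finally, the density of $h$ is at most $(2\pi\sqrt{1-\rho^2})^{-1}\le\|x-y\|^{-1}$. Since $q$ integrates to one, $\mathbb Eq(h)\le\|x-y\|^{-1}$. Substituting into (4.2) proves the first statement.

**Large distance.** By Lemma A.3(a), for $j\in J$ we have
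$$G(v_j)=b_j+t\sqrt\beta\,\zeta_j,$$
where $b_j$ depends only on $(g,g',\xi)$. Given $g$, the variable $b_j$ is Gaussian with mean in $[-t,t]$ and variance $t^2(1-\beta)$. So the set $J'=\{j\in J:|b_j|\le t\sqrt\beta\}$ satisfies
$$\mathbb E|J'|\ge cKn\sqrt\beta\ge c'\sqrt K\,n,$$
with $c'$ independent of $K$.

Condition on $(g,g',\xi)$ and put $k=|J'|$. The signs of $G(v_j)$ for $j\in J'$ are independent, and each takes either value with probability at least $1/7$. By Hoeffding's inequality, a fixed pattern disagrees with fewer than $k/14$ of them with probability at most $e^{-k/98}$.

For $k\ge n$, hyperplanes produce at most $(ek/n)^n$ patterns on these points. When $k\ge Cn$, a union bound shows that with probability at least $1/2$ every hyperplane has at least $k/14$ disagreements. For every $k$, the conditional expectation of the minimum number of disagreements is therefore at least $k/28-Cn$.

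Fix $K$ so large that $c'\sqrt K/28-C\ge1$. The expected minimum fraction of disagreements is then at least $n/N\ge ct$. ∎

### 4.3 Proof of Theorem 2.4

**Typical points.** Let $\eta=\sqrt\delta$ and $\Phi(x)=(x,\eta x^{\otimes3})\in\mathbb R^{n+n^3}$. If $\rho=\langle x,y\rangle$, the cosine of the angle between $\Phi(x)$ and $\Phi(y)$ is $\rho'=(\rho+\eta^2\rho^3)/(1+\eta^2)$. Since $|\rho'|\le|\rho|$ and $|\rho'-\rho|\le\eta^2(1-\rho^2)$, the map $\Phi$ changes $\operatorname{ang}$ by at most $\delta/\pi$.

By [16, Theorem 2.2], a standard Gaussian matrix $B$ with $m$ rows gives a $\delta/2$-binary embedding of the unit sphere of $\mathbb R^{n+n^3}$ with probability tending to one as $m\to\infty$. On this event $f=\operatorname{sgn}(B\Phi)$ is a $\delta$-binary embedding.

Each bit of $f$ is the sign of $\langle g,x\rangle+\eta P(x)$, where $P$ is an independent Gaussian cubic form. Let $d_n$ be its distance, in $\sigma$-measure, from the class of functions $\operatorname{sgn}\langle a,\cdot\rangle$. By the law of large numbers, it suffices to prove $\mathbb Ed_n\ge c\eta$. The restriction of the bit to any three-dimensional subspace has the law of the construction for $n=3$. Averaging over these subspaces gives $\mathbb Ed_n\ge\mathbb Ed_3$.

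For $n=3$, fix $g\ne0$ and $P$, and use longitude $\phi$ and latitude with north pole $g/\|g\|$. Write $P(\phi)$ for the restriction of $P$ to the equator. As $\eta\to0$, the implicit function theorem shows that the positive set of the bit is the region above latitude $-\eta P(\phi)/\|g\|+O(\eta^2)$. In particular $d_3=O(\eta)$.

A hemisphere within $O(\eta)$ of this region has its pole within $O(\eta)$ of the north pole. Its boundary is therefore at latitude $\alpha_1\cos\phi+\alpha_2\sin\phi+O(\eta^2)$ for some $\alpha_1,\alpha_2$. Testing the difference of the two latitudes against $\cos3\phi$ gives
$$\liminf_{\eta\to0}\frac{d_3}\eta\ge\frac1{4\pi\|g\|}\Big|\int_0^{2\pi}P(\phi)\cos3\phi\,d\phi\Big|.$$
The right side is almost surely positive. Fatou's lemma gives $\mathbb Ed_3\ge c\eta$ for all small $\eta$.

**Uniform bounds.** Suppose that $t$ and $\ell$ make the distortion in Theorem 4.1 at most $\delta/2$. Choose a finite $\delta/8$-net for $\operatorname{ang}$ that contains every $v_j$, and let $\hat x$ be a net point nearest to $x$. With independent copies $G_1,\dots,G_m$ of $G$, put $f_i(x)=\operatorname{sgn}G_i(\hat x)$.

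By the law of large numbers, for large $m$ some realization of $f$ is a $\delta$-binary embedding and satisfies
$$\frac1N\sum_{j\le N}d_H(f(v_j),\operatorname{sgn}(Av_j))\ge ct/2\qquad\text{for every }A.$$
Hence $R(n,\delta)\ge ct/2$. It remains to choose $t$ and $\ell$. We fix a small constant $c_1$ first and a small $\delta_0$ afterwards.

- If $n\ge\delta^{-1}$, take $t=c_1\min\{1,(\delta\log^2n)^{1/3}\}$ and $\ell=\frac1{10}\log n$. Then $t\ge c_1n^{-1/3}$, and $s_1\le Cn^{-2/5}\sqrt{\log n}\le t\ell^{-2}$. The distortion is at most $Ct^3/\log^2n\le\delta/2$.
- If $C'\log\delta^{-1}\le n\le\delta^{-1}$ for a large constant $C'$, take $\ell=3$ and $t=c_1\min\{\delta^{1/3},(n/\log\delta^{-1})^{1/4}\sqrt\delta\}$. Then $\log(n/t)\le2\log\delta^{-1}$, so $s_1\le C(n^{-1}\log\delta^{-1})^{1/2}\le1$. The distortion is at most $C(c_1^3+c_1^2)\delta\le\delta/2$.
- If $n<C'\log\delta^{-1}$, the claimed bound follows from the bound $c\sqrt\delta$ for typical points. ∎

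## A Supplementary results

The first lemma is a form of the robust Borell inequality, and we do not claim it as new. Eldan [8] proved such a bound with a logarithmic loss, and Heilman [10] removed the loss. We need only odd functions and one small correlation, for which there is a short proof. Let $T_\rho$ be the Ornstein–Uhlenbeck operator, which multiplies Hermite polynomials of degree $k$ by $\rho^k$. Inner products of functions are taken in Gaussian $L_2$.

**Lemma A.1.** *There is an absolute constant $\rho\in(0,1/2]$ with the following property. Let $F:\mathbb R^n\to\{-1,+1\}$ be measurable and odd almost everywhere. Suppose $\mathbb E[F(g)g]$ is a nonnegative multiple of a unit vector $u$. Then*
$$\mathbb P(F(g)\ne\operatorname{sgn}\langle u,g\rangle)^2\le C\big(\tfrac2\pi\arcsin\rho-\langle F,T_\rho F\rangle\big).$$

**Proof.** Assume $u=e_1$. Put $b=\sqrt{2/\pi}$, $F_0=\operatorname{sgn}g_1$ and $H=F_0-F=|H|F_0$. The degree-one part of $H$ is $\kappa g_1$, where $\kappa=\mathbb E|Hg_1|\le b$. We have $T_\rho F_0=\rho\psi(g_1)F_0$, where
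$$\psi(s)=\rho^{-1}\mathbb P\big(|g_1|\le\rho|s|/\sqrt{1-\rho^2}\big)\ge\tfrac12\min\{|s|,1\}.$$
With $Q=\mathbb E[|H|\psi(g_1)]$, this gives
$$\tfrac2\pi\arcsin\rho-\langle F,T_\rho F\rangle=2\rho Q-\langle H,T_\rho H\rangle. \tag{A.1}$$

For any function with $|h|\le2$, at most half of $\mathbb E|h|$ comes from the slab $|g_1|\le\mathbb E|h|/4$. Hence
$$(\mathbb E|h|)^2\le8\,\mathbb E[|h|\min\{|g_1|,1\}]. \tag{A.2}$$

Since $H$ is odd, its Hermite expansion gives
$$\langle H,T_\rho H\rangle\le\rho\kappa^2+(2\rho)^3\langle H,T_{1/2}H\rangle.$$
The last inner product can only increase if $T_{1/2}$ acts on the first coordinate alone. Fix the other coordinates. Split the resulting function of $g_1$ as $h'+h''$, according to whether $|g_1|\le1$ or $|g_1|>1$. The operator $T_{1/2}$ is a positive semidefinite contraction whose kernel is bounded on $[-1,1]^2$. So the one-dimensional quadratic form is at most $C(\mathbb E|h'|)^2+4\mathbb E|h''|$. Applying (A.2) and integrating over the other coordinates yields $\langle H,T_{1/2}H\rangle\le CQ$.

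By Cauchy–Schwarz,
$$\kappa^2\le Q\,\mathbb E\frac{|H|g_1^2}{\psi(g_1)}\le Q\Big(\frac\kappa b+2\,\mathbb E\Big|\frac{g_1^2}{\psi(g_1)}-\frac{|g_1|}b\Big|\Big).$$
The last expectation depends only on $\rho$, and it tends to $0$ with $\rho$ by dominated convergence. For a small absolute $\rho$ we therefore have $\kappa^2\le3Q/2$, and (A.1) is at least $\rho Q/2-C\rho^3Q\ge\rho Q/4$. Finally, (A.2) gives $(\mathbb E|H|)^2\le16Q$. ∎

**Lemma A.2.** *If $n\ge2$ and $\delta\le1/20$, every $\delta$-binary embedding of $\mathcal S^{n-1}$ has $m\ge cn/(\delta\log\delta^{-1})$.*

**Proof.** The measure of a cap of angle $\alpha$ is proportional to $\int_0^\alpha\sin^{n-2}s\,ds$, and $\sin4s\ge2\sin s$ for $0\le s\le\pi/8$. So, in the metric $\operatorname{ang}$, a cap of radius $8\delta$ has at least $2^n$ times the measure of a cap of radius $2\delta$. It therefore contains $2^n$ points that are $2\delta$-separated. Their images are distinct and lie in a Hamming ball of relative radius $9\delta$. That ball has at most $\exp(Cm\delta\log\delta^{-1})$ points. ∎

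**Lemma A.3.** *There are absolute constants $C_1,C_2\ge2$, and for each integer $K\ge1$ a constant $C_0=C_0(K)$, with the following property. Suppose $n\ge3$, $0<t\le1$ and $s_0=C_0\sqrt{n^{-1}\log(n/t)}\le1$. Then there are $N=\lceil C_2Kn/t\rceil$ unit vectors $v_j\in\mathbb R^n$ such that, with $M_J=\sum_{j\in J}v_jv_j^T$:*

*(a) $|\langle v_j,v_k\rangle|\le s_0$ for $j\ne k$.*

*(b) For every unit vector $x$, the set $J(x)=\{j:|\langle x,v_j\rangle|>s_0\}$ satisfies $\|M_{J(x)}\|\le C_1$.*

*(c) At most $4C_1$ of the $v_j$ lie within distance $1/\sqrt2$ of any two-dimensional subspace.*

*(d) With probability at least $1/2$ over $g\sim\mathcal N(0,I_n)$, some set $J$ of $Kn$ indices satisfies $\max_{j\in J}|\langle g,v_j\rangle|\le t$ and $\|M_J\|\le C_1K$.*

**Proof.** Draw the $v_j$ independently from $\sigma$, and put $k_0=\lfloor n/\log N\rfloor$. By taking $C_0$ large, we can make each of $n$, $k_0$ and $k_0s_0^2$ larger than any given constant. Property (a) fails with probability at most $N^2e^{-ns_0^2/2}\le0.1$.

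For a fixed set $J$ and $u>0$, the norm bound for matrices with independent subgaussian rows [19, Theorem 5.39] gives
$$\mathbb P\big(\|M_J\|>C(1+(|J|+u)/n)\big)\le2e^{-u}. \tag{A.3}$$
Take $u=2n$ and a union bound over at most $N^{k_0}\le e^n$ sets of size $k_0$. With probability at least $0.9$, we get $\|M_J\|\le C_1$ whenever $|J|\le k_0$.

On this event $|J(x)|<k_0$ for all $x$, because $k_0s_0^2>C_1$. This proves (b). For (c), let $\Pi$ be the projection onto the subspace. Any set $J$ of at most $k_0$ of the indices in question satisfies $|J|/2\le\operatorname{tr}(\Pi M_J)\le2C_1$. Since $k_0>4C_1$, this proves (c).

For (d), fix $g$ with $\sqrt n/2\le\|g\|\le2\sqrt n$. Each $v_j$ satisfies $|\langle g,v_j\rangle|\le t$ with probability at least $ct$. For large $C_2$, at least $Kn$ indices do so with probability at least $0.98$. Let $J$ consist of the first $Kn$ of them.

Given all the values $\langle g,v_j\rangle$, we can write $v_j=\alpha_jg/\|g\|+r_jw_j$ for $j\in J$. Here $|\alpha_j|\le2/\sqrt n$, $|r_j|\le1$, and the $w_j$ are independent uniform unit vectors in $g^\perp$. Applying (A.3) in $g^\perp$ gives
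$$\|M_J\|\le8K+2\Big\|\sum_{j\in J}w_jw_j^T\Big\|\le C_1K$$
with probability at least $0.98$, provided $C_1$ is large.

The event in (d) thus has probability at least $0.9$ over $g$ and the $v_j$ jointly. By Markov's inequality, (d) holds with probability at least $0.8$ over the $v_j$. All four properties therefore hold together with positive probability. ∎
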